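# Online Submodular Minimization from One Exponential Moment

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the regret bounds of Hazan and Kale for online submodular minimization. One exponential moment calculation covers both full information and bandit feedback, in expectation and with high probability, against adaptive adversaries.

**Keywords:** submodular functions, exponential weights, regret bounds

## 1. Introduction

An online learner commits to a decision in each of $T$ rounds, and only then finds out what the decision costs. Its *regret* is the amount by which its total cost exceeds that of the best fixed decision. With $N$ decisions and bounded costs, exponential weights keeps the regret at $O(\sqrt{T\log N})$, but spends time proportional to $N$ in every round.

Suppose that the decisions are the subsets of an $n$-element set, and that the costs are submodular with values in $[-M,M]$. For example, the learner may have to split a network in two before seeing the traffic on its links and the preferences of its nodes. Hazan and Kale (2012) showed that efficient algorithms attain regret $O(M\sqrt{nT})$ with full information, which is optimal, and $O(MnT^{2/3})$ with bandit feedback.

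Their proof quotes the convexity of the Lovász extension and the formula for its subgradients. It then bounds the norms of these subgradients and analyzes projected gradient descent. The high probability statements require a second analysis. In the bandit setting, that analysis applies Bernstein's inequality to four different families of martingales and recombines the results.

We return to exponential weights on all $2^n$ sets, and run it on modular lower bounds for the costs. The weights then form a product distribution, so the algorithm is efficient. Its analysis needs only two short lemmas.

- Lemma 5 says that the modular function interpolating the cost along a chain lies between $-3M$ and the cost. This is the only use of submodularity.
- Lemma 6 bounds an exponential moment of the *actual* regret by telescoping the algorithm's own weights. The errors from learning, rounding, exploration and estimation are never separated. They make up one scalar random variable per round, for which we need only a mean, a second moment and an upper bound.

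Each feedback model then takes a few lines. There is no continuous extension, projection or appeal to a concentration theorem, and there is no separate high probability argument. The upper bounds use no outside results beyond the inequalities of Jensen and Markov and the estimate $e^z\le 1+z+z^2$ for $z\le1$.

Lemma 6 also makes it easy to change the estimator. Appendix A, which the main proof does not need, uses this to improve the bandit bound to $O(M(nT)^{2/3})$.

### 1.1 Related Work

The closest work, and the simplest earlier proof of the full statements that we know, is that of Hazan and Kale (2012). We keep their sorted chain, threshold rounding and lower bound construction. Later treatments continue to work through the Lovász extension (Cardoso and Cummings, 2018; Ito, 2022; Lin et al., 2022; Lattimore, 2024, Chapter 13; Farzin et al., 2026). Our bandit estimator takes differences of importance-weighted chain values, as in Lin et al. (2022).

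The upper inequality in Lemma 5 is the greedy inequality of Edmonds (1970), which also underlies the extension of Lovász (1983). The lower one is a form of the norm bound of Jegelka and Bilmes (2011). Exponential weights goes back to Littlestone and Warmuth (1994) and Freund and Schapire (1997). Its factorization for linear costs on the cube, and its equivalence there to entropic mirror descent, appear in Putta and Shetty (2019). The exponential moment method for martingales is classical (Freedman, 1975). Our contribution is to merge that method with the analysis of the weights, so that one calculation proves all the upper bounds.

Much more involved algorithms for bandit convex optimization give a better dependence on $T$. Applied to the Lovász extension, the result of Bakhtiari et al. (2026) yields regret $\tilde O(Mn^{3/2}\sqrt T)$. The bound in Appendix A, which we have not seen elsewhere, is of smaller order when $T\ll n^5$.

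## 2. Preliminaries and Problem Statement

We fix the model, state the results, and prove the one fact about submodular functions that we need.

### 2.1 Submodular Functions

Write $[n]=\{1,\dots,n\}$ and $A+i=A\cup\{i\}$. A function $f:2^{[n]}\to\mathbb R$ is *submodular* if
$$f(B+i)-f(B)\le f(A+i)-f(A)\qquad\text{whenever }A\subseteq B\text{ and }i\notin B.$$
A function of the form $h(S)=c+\sum_{i\in S}g(i)$ is *modular*, with *coefficients* $g(i)$. For a random set $S$, the mean of such an $h(S)$ depends only on the *marginals* $\Pr[i\in S]$.

### 2.2 Online Submodular Minimization

In round $t=1,\dots,T$, an adversary picks a submodular $f_t:2^{[n]}\to[-M,M]$. Without seeing it, the learner picks a random set $S_t$ and pays $f_t(S_t)$. Let
$$\mathrm{Regret}_T=\max_{S\subseteq[n]}\ \sum_{t=1}^T\big(f_t(S_t)-f_t(S)\big).$$
There are two kinds of feedback.

- *Full information.* After playing, the learner may evaluate $f_t$ at any sets it chooses.
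- *Bandit.* The learner sees only the number $f_t(S_t)$.

The adversary is adaptive: $f_t$ may depend on everything that happened before round $t$, and hence on the distribution of $S_t$, but not on the learner's coins in round $t$. We write $\mathbf E_t$ for expectation conditional on the earlier rounds and on $f_t$. As in Hazan and Kale (2012), the learner knows $n$, $M$ and $T$, and *efficient* means polynomial time per round.

### 2.3 Statement of Main Results

The following are Theorems 1–3 of Hazan and Kale (2012). Our algorithms do not depend on the failure probability $\varepsilon\in(0,1)$.

**Theorem 1** *With full information, an efficient algorithm achieves $\mathbf E[\mathrm{Regret}_T]=O(M\sqrt{nT})$. With probability at least $1-\varepsilon$, its regret is $O\big(M(\sqrt n+\sqrt{\log(1/\varepsilon)})\sqrt T\big)$.*

**Theorem 2** *For $T\ge n$, every full information algorithm has expected regret $\Omega(M\sqrt{nT})$ on some sequence of submodular costs.*

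**Theorem 3** *With bandit feedback, an efficient algorithm achieves $\mathbf E[\mathrm{Regret}_T]=O(MnT^{2/3})$. With probability at least $1-\varepsilon$, its regret is $O\big(M(n+\sqrt{n\log(1/\varepsilon)})T^{2/3}\big)$.*

The condition $T\ge n$ is implicit in the original lower bound, since regret never exceeds $2MT$. Dividing all costs by $M$, **we assume from now on that $M=1$.** We do not optimize constants.

### 2.4 Interpolation Along a Chain

**Definition 4** *An ordering $i_1,\dots,i_n$ of $[n]$ determines the* chain *of sets $B_k=\{i_1,\dots,i_k\}$, $0\le k\le n$. The* interpolant *of a function $f$ along this chain is*
$$h(S)=f(B_0)+\sum_{k:\,i_k\in S}\big(f(B_k)-f(B_{k-1})\big).\tag{1}$$

The interpolant is modular, agrees with $f$ on the chain, and is linear in the values $f(B_0),\dots,f(B_n)$.

**Lemma 5** *If $f$ is submodular and $|f|\le1$, then $-3\le h(S)\le f(S)$ for every $S$.*

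**Proof** If $i_k\in S$, submodularity gives
$$f(B_k)-f(B_{k-1})\le f(S\cap B_k)-f(S\cap B_{k-1}).$$
If $i_k\notin S$, the right side is zero. Summing over $k$ gives $h(S)\le f(S)$. Applying this to the complement of $S$ gives $h(S)=f(\emptyset)+f([n])-h([n]\setminus S)\ge-3$. ∎

## 3. The Full Information Setting

We describe the algorithm, prove the lemma that serves both feedback models, and deduce Theorem 1. The lower bound follows.

### 3.1 An Exponential Weights Algorithm

At the end of round $t$, each of our algorithms forms a modular function $\ell_t$, with coefficients $g_t(i)$. Given $\eta>0$, define a distribution on all subsets by
$$q_t(S)\ \propto\ \exp\Big(-\eta\sum_{s<t}\ell_s(S)\Big).$$
This weight factors over the elements of $S$. So $q_t$ is a product distribution, with marginals
$$x_t(i)=\frac1{1+\exp\big(\eta\sum_{s<t}g_s(i)\big)}.$$

The *chain of round $t$* is obtained by listing the elements in decreasing order of $x_t(i)$, with ties broken by index. Let $h_t$ be the interpolant of $f_t$ along this chain. The *threshold set* is $Q_t=\{i:x_t(i)>\tau_t\}$, where $\tau_t$ is a fresh uniform point of $[0,1]$.

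> **Algorithm 1** Exponential Weights on Interpolants
>
> Input: $\eta>0$. In each round $t$:
> 1. Play $S_t=Q_t$.
> 2. Evaluate $f_t$ on the chain of round $t$, and set $\ell_t=h_t$.

A round takes one sort, $O(n)$ arithmetic operations and exponentials, and $n+1$ evaluations of $f_t$.

For the analysis only, draw a set $R_t$ from $q_t$, independently of the learner's coins in round $t$. The set $Q_t$ lies on the chain and has the same marginals as $R_t$. Therefore
$$\mathbf E_t[f_t(Q_t)]=\mathbf E_t[h_t(Q_t)]=\mathbf E_t[h_t(R_t)].\tag{2}$$

The next lemma allows any randomized rule for choosing $S_t$ and $\ell_t$.

**Lemma 6** *Let $a\ge0$, $v>0$ and $\eta=\sqrt{n/(vT)}$. Suppose that for every round $t$ and every fixed set $S$, the variable*
$$D_t=f_t(S_t)-f_t(S)+\ell_t(S)-\ell_t(R_t)$$
*satisfies $\mathbf E_t[D_t]\le a$, $\mathbf E_t[D_t^2]\le v$ and $D_t\le v$. Then for every $L\ge0$, with probability at least $1-e^{-L}$,*
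$$\mathrm{Regret}_T\le aT+3\sqrt{vT(n+L)}.$$
*Moreover, $\mathbf E[\mathrm{Regret}_T]\le aT+3\sqrt{vTn}$.*

**Proof** Put $r=\sqrt{vT(n+L)}$ and $\lambda=r/(vT)$. Since $\mathrm{Regret}_T\le2T$, we may assume $r\le T$. Then $\eta\le\lambda\le1/v$.

Fix $S$ and define
$$Y_t=e^{\lambda(f_t(S_t)-f_t(S))}\left(\frac{q_t(S)}{q_{t+1}(S)}\right)^{\lambda/\eta}.$$
By the definition of the weights,
$$\frac{q_t(S)}{q_{t+1}(S)}=\sum_{R\subseteq[n]}q_t(R)\,e^{\eta(\ell_t(S)-\ell_t(R))}.$$
Since $\lambda/\eta\ge1$, Jensen's inequality moves the power inside this average. As $\lambda D_t\le1$, we get
$$\mathbf E_t[Y_t]\le\mathbf E_t[e^{\lambda D_t}]\le\mathbf E_t[1+\lambda D_t+\lambda^2D_t^2]\le e^{\lambda a+\lambda^2v}.$$
Each $Y_t$ is determined by the end of round $t$, so successive conditioning gives $\mathbf E[\prod_tY_t]\le e^{(\lambda a+\lambda^2v)T}$.

In this product the ratios telescope to $q_1(S)/q_{T+1}(S)\ge2^{-n}$. Hence
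$$\mathbf E\Big[e^{\lambda\sum_t(f_t(S_t)-f_t(S))}\Big]\le2^{n\lambda/\eta}\,e^{(\lambda a+\lambda^2v)T}.$$
Sum over the $2^n$ sets $S$. Using $n=\lambda r-L$, $n/\eta\le r$ and $\lambda vT=r$, we obtain
$$\mathbf E\big[e^{\lambda\,\mathrm{Regret}_T}\big]\le e^{\,n+\lambda(n/\eta+aT+\lambda vT)}\le e^{\lambda(aT+3r)-L}.$$
Markov's inequality gives the first claim. Jensen's inequality, with $L=0$, gives the second. ∎

Theorem 1 is the following statement with $L=\log(1/\varepsilon)$.

**Theorem 7** *With $\eta=\frac16\sqrt{n/T}$, Algorithm 1 has expected regret at most $18\sqrt{nT}$. With probability at least $1-e^{-L}$, its regret is at most $18\sqrt{(n+L)T}$.*

**Proof** By (2) and Lemma 5, $\mathbf E_t[D_t]=h_t(S)-f_t(S)\le0$. Since $f_t$ takes values in $[-1,1]$ and $h_t$ in $[-3,1]$, we have $|D_t|\le6$. Apply Lemma 6 with $a=0$ and $v=36$. ∎

### 3.2 Lower Bound on Regret

For completeness we include the argument of Hazan and Kale, with a moment calculation in place of Khintchine's inequality. It proves Theorem 2.

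**Theorem 8** *For $T\ge n$, every algorithm has expected regret at least $\sqrt{nT/6}$ on some sequence of modular costs.*

**Proof** Let $i(t)$ cycle through $[n]$, and let $\sigma_1,\dots,\sigma_T$ be independent uniform signs. Set $f_t(S)=\sigma_t$ if $i(t)\in S$, and $f_t(S)=-\sigma_t$ otherwise. The learner's expected cost is zero. The best set costs $-\sum_i|X_i|$, where $X_i=\sum_{t:\,i(t)=i}\sigma_t$.

A sum $X$ of $m$ such signs has $\mathbf E[X^2]=m$ and $\mathbf E[X^4]\le3m^2$. Hölder's inequality $\mathbf E[X^2]\le(\mathbf E|X|)^{2/3}(\mathbf E[X^4])^{1/3}$ therefore gives $\mathbf E|X|\ge\sqrt{m/3}$. Each $X_i$ has $m\ge\lfloor T/n\rfloor\ge T/(2n)$ terms. So the expected regret, averaged over the signs, is at least $\sqrt{nT/6}$, and some fixed choice of signs attains this. ∎

## 4. The Bandit Setting

The learner can no longer evaluate $f_t$ on the whole chain. Instead, it occasionally probes one set of the chain and interpolates the reweighted observation.

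> **Algorithm 2** Exponential Weights on Estimated Interpolants
>
> Input: $\eta>0$ and $0<p\le1/(n+1)$. In each round $t$, with chain $B_0,\dots,B_n$:
> 1. Choose among $n+2$ alternatives. For each $k=0,\dots,n$, with probability $p$, *probe* $B_k$ by playing $S_t=B_k$. With the remaining probability, make no probe and play $S_t=Q_t$.
> 2. Set $u_t(B_k)=f_t(B_k)/p$ if $B_k$ was probed, and $u_t(B_k)=0$ otherwise.
> 3. Let $\ell_t$ be the interpolant of $u_t$ along the chain.

The algorithm uses only the observed value $f_t(S_t)$, and runs as fast as Algorithm 1.

If $T<(n+1)^3$, any learner has regret at most $2T\le4nT^{2/3}$. Theorem 3 therefore follows from the next statement with $L=\log(1/\varepsilon)$.

**Theorem 9** *Let $T\ge(n+1)^3$. With $p=T^{-1/3}$ and $\eta=\frac15T^{-2/3}$, Algorithm 2 has expected regret at most $19nT^{2/3}$. With probability at least $1-e^{-L}$, its regret is at most $(19n+15\sqrt{nL})\,T^{2/3}$.*

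**Proof** We have $\mathbf E_t[u_t(B_k)]=f_t(B_k)$, so $\mathbf E_t[\ell_t]=h_t$ by linearity. Recall that $R_t$ is conditionally independent of $\ell_t$. A probe occurs with probability at most $2np$ and changes the cost by at most $2$. Thus (2) and Lemma 5 give
$$\mathbf E_t[D_t]=\mathbf E_t[f_t(S_t)-f_t(Q_t)]+h_t(S)-f_t(S)\le4np.$$

Without a probe, $\ell_t=0$ and $|D_t|\le2$. With a probe, $|\ell_t|\le1/p$, because each chain value appears in (1) at most once with each sign. In that case $|D_t|\le2+2/p\le3/p$. Hence
$$\mathbf E_t[D_t^2]\le4+2np\cdot\frac9{p^2}\le\frac{25n}p.$$

Apply Lemma 6 with $a=4np$ and $v=25n/p$. Its bound equals $\big(4n+15\sqrt{n(n+L)}\big)T^{2/3}$, which gives both claims. ∎

## 5. Conclusions and Open Questions

The upper bounds of Hazan and Kale follow from one inequality for interpolants and one exponential moment. The bandit case reduces to finding a modular estimate with small bias and small second moment. It would be interesting to know whether an equally elementary argument gives bandit regret $\mathrm{poly}(n)\sqrt T$ up to logarithmic factors, without general bandit convex optimization.

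## Appendix A. A Sharper Bandit Bound

Theorems 1–3 are now proved. Here we apply Lemma 6 to an estimator of lower variance. We group elements with nearly equal marginals, and share each observation across a whole group.

The quantities being estimated are Shapley values within the groups. The idea of estimating all Shapley values from one evaluation appears in Kolpaczki et al. (2023) and Li and Yu (2024). Our square-root distribution on set sizes is essentially that of the latter paper.

For $0\le k\le m$, put
$$w_{m,k}=\big(1+\min(k,m-k)\big)^{-1/2},\qquad W_m=\sum_{k=0}^mw_{m,k}.$$
For $m\ge1$ we have $w_{m,k}\ge m^{-1/2}$ and $W_m\le2\sum_{s=1}^ms^{-1/2}\le4\sqrt m$. Write $d(S,A)=|S\cap A|/|A|$, with $d(S,\emptyset)=0$. This density is modular in $S$.

> **Algorithm 3** Exponential Weights with Shared Observations
>
> Input: $\eta>0$ and an integer $K\ge1$. In each round $t$:
> 1. Form the groups $C_j=\{i:(j-1)/K<x_t(i)\le j/K\}$ for $j\in[K]$. Let $m_j=|C_j|$.
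> 2. Draw a pair $(j,k)$, with $0\le k\le m_j$, with probability $\rho_{j,k}=w_{m_j,k}/(KW_{m_j})$. In particular, $j$ is uniform.
> 3. Draw a uniform $k$-element subset $A$ of $C_j$, and play $S_t=A\cup C_{j+1}\cup\dots\cup C_K$.
> 4. Set $\ell_t(S)=f_t(S_t)\big(d(S,A)-d(S,C_j\setminus A)\big)/\rho_{j,k}$.

If $T<n^2$, any learner has regret at most $2T\le2(nT)^{2/3}$. For larger $T$ we have the following.

**Theorem 10** *Let $T\ge n^2$. With $K=\lfloor(T/n^2)^{1/3}\rfloor$ and $\eta=1/(14\sqrt{KT})$, Algorithm 3 has expected regret at most $50(nT)^{2/3}$. With probability at least $1-e^{-L}$, its regret is at most $50(nT)^{2/3}\sqrt{1+L/n}$.*

**Proof** Let $\pi=(i_1,\dots,i_n)$ list the groups $C_K,\dots,C_1$ in turn, each in uniformly random order, independently of $(j,k)$ and $R_t$. We may take $A$ to be the first $k$ elements of $C_j$ in $\pi$. Let $B_0,\dots,B_n$ be the chain of $\pi$, and let $h_\pi$ be the interpolant of $f_t$ along it.

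*The cost.* Given $\pi$, the set $S_t$ lies on this chain. An element of $C_b$ is played whenever $j<b$ and never when $j>b$. So the marginals of $S_t$ given $\pi$ are within $1/K$ of $x_t$. The absolute values of the coefficients of $h_\pi$ sum to $\max h_\pi-\min h_\pi$, which is at most $4$ by Lemma 5. Thus
$$\mathbf E_t[f_t(S_t)]\le\mathbf E_t[h_\pi(R_t)]+4/K.\tag{3}$$

*The mean of the estimate.* Given $(j,A)$, the last element of $A$ in $\pi$ is uniform in $A$, and the first element of $C_j\setminus A$ is uniform in $C_j\setminus A$, whenever these sets are nonempty. So $\mathbf E_t[\ell_t(S)]$ is unchanged if we replace each density by the indicator that the corresponding element exists and lies in $S$.

After this replacement, fix $\pi$ and average over $(j,k)$. The probabilities $\rho_{j,k}$ cancel. Each $i_s\in S$ occurs once as the last element of $A$, contributing $f_t(B_s)$. It also occurs once as the first element of $C_j\setminus A$, contributing $-f_t(B_{s-1})$. By (1),
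$$\mathbf E_t[\ell_t(S)]=\mathbf E_t[h_\pi(S)]-f_t(\emptyset).$$
The constant $f_t(\emptyset)$ cancels in $\mathbf E_t[D_t]$. Hence (3) and Lemma 5 give $\mathbf E_t[D_t]\le4/K$.

*The size of the estimate.* Condition on $(j,k)$ and write $m=m_j$. If $m=0$, then $\ell_t=0$. Otherwise $|\ell_t|\le1/\rho_{j,k}\le4Kn$.

For $0<k<m$, both densities have mean $d(S,C_j)$. Their variances are at most $1/(4k)$ and $1/(4(m-k))$, because indicators sampled without replacement have nonpositive covariances. Their difference therefore has second moment at most
$$\frac1{2k}+\frac1{2(m-k)}\le2w_{m,k}^2.$$
The bound $2w_{m,k}^2$ also holds for $k\in\{0,m\}$, where $w_{m,k}=1$. Removing the conditioning,
$$\mathbf E_t[\ell_t(S)^2]\le\sum_{j:\,m_j\ge1}\ \sum_{k=0}^{m_j}\frac{2w_{m_j,k}^2}{\rho_{j,k}}=2K\sum_{j:\,m_j\ge1}W_{m_j}^2\le32Kn.$$
By independence the same bound holds for $\ell_t(R_t)$. Consequently
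$$\sqrt{\mathbf E_t[D_t^2]}\le2+2\sqrt{32Kn}\le14\sqrt{Kn},\qquad D_t\le2+8Kn.$$

Apply Lemma 6 with $a=4/K$ and $v=196Kn$. Since $\frac12(T/n^2)^{1/3}\le K\le(T/n^2)^{1/3}$, its bound is
$$\frac{4T}K+42\sqrt{KnT(n+L)}\le(nT)^{2/3}\Big(8+42\sqrt{1+L/n}\Big),$$
which gives both claims. ∎
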